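# Constrained Policy Gradients without Gradient Domination: A Sharp Saddle-Index Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for policy gradients in *Constrained Reinforcement Learning* (CRL) usually rest on gradient domination of the Lagrangian or on hidden convexity. We determine what survives for an arbitrary smooth policy class. Let $\Gamma_k$ be the largest suboptimality, over all normalized Lagrangians, of a stationary point with fewer than $k$ negative Hessian eigenvalues. We prove that, with $U$ constraints, a mixture of $m$ policies can match any randomization over the class, in the objective and in every constraint, up to $\Gamma_{\lfloor U/m\rfloor}$. In particular, $\Gamma_U$ controls the duality gap of the parametric problem. We give an algorithm, `C-SPG`, whose last iterate attains this guarantee after polynomially many trajectories, with either action-based or parameter-based exploration and without a saddle point or constraint qualification. The index $\lfloor U/m\rfloor$ is exact. If only saddles of smaller index are controlled, a good mixture may not exist, and finding one that does exist may take exponentially many trajectories. For example, the strict saddle property suffices to learn a single policy under one constraint, but not under two.

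## 1 Introduction

CRL asks for a policy that minimizes one expected cost while keeping $U$ others within their budgets (Altman, 1999). In continuous control, the search runs over a parametric class by policy gradients. Exploration is either *action-based* (AB), through a stochastic policy, or *parameter-based* (PB), through a hyperpolicy that draws the policy parameters. Constraints are commonly handled by the Lagrangian, which for fixed multipliers is the objective of an ordinary RL problem. This suggests a transfer principle: a class that can be trained on each of these unconstrained problems should also be trainable under constraints.

Montenegro et al. (2024) established a version of this principle. Their algorithm `C-PG` converges globally in the last iterate, for both kinds of exploration and any $U$, if every Lagrangian is weakly gradient dominated and a saddle point exists. Other last-iterate results use Fisher non-degeneracy (Mondal and Aggarwal, 2024), tabular or log-linear policies (Lu et al., 2026), or hidden convexity (Fatkhullin et al., 2025). Three difficulties remain.

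$(i)$ Gradient domination excludes every bad stationary point, even a maximum. For bounded costs on $\mathbb R^d$, it therefore forces *all* policies to lie within its own error floor (Naskar et al., 2026). The same happens on a compact manifold, where the worst policy is stationary.

$(ii)$ Unconstrained theory avoids this by allowing saddles with negative curvature (Ge et al., 2015). Under that weaker condition, the achievable costs need not form a convex set, and strong duality can fail.

$(iii)$ Mixing $U+1$ policies restores duality, but this count takes no advantage of a good landscape.

**Original Contribution.** We find the exact range of validity of the transfer principle. Suppose that every suboptimal stationary point of every Lagrangian has at least $k$ directions of negative curvature. Then mixtures of $m$ policies are guaranteed to solve a problem with $U$ constraints precisely when
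$$m(k+1)\geqslant U+1 .$$
The same threshold governs existence and polynomial sample complexity.

- In Section 2, we define the *landscape gap* $\Gamma_k$. It concerns only unconstrained problems and is defined for every smooth class.
- In Section 3, we present `C-SPG` and prove that its last iterate is optimal and feasible up to $\Gamma_{\lfloor U/m\rfloor}$. We deduce a bound on the duality gap of any smooth class.
- In Section 4, we show that both results fail below the threshold, for every $m$ and $k$.

Section 5 gives examples. Appendix B discusses related works, and Appendix C contains the proofs.

## 2 Preliminaries

**Notation.** We write $[\![n]\!]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or operator norm. For a symmetric $d\times d$ matrix $A$, $\mathrm{eig}_k(A)$ is its $k$-th smallest eigenvalue, with $\mathrm{eig}_k(A)=+\infty$ if $k>d$. The *index* of $A$ is its number of negative eigenvalues.

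**Constrained Markov Decision Processes.** A trajectory $\tau$ has cumulative costs $C_0(\tau),\dots,C_U(\tau)$, rescaled to $[0,1]$, with $U\geqslant1$. The cost $C_0$ is the objective, and $C_i$ has budget $b_i\in[0,1]$. We never use additivity over time, so chance constraints are included.

**Action-based and Parameter-based Exploration.** A parameter $v$ in a closed set $\mathcal V\subseteq\mathbb R^d$ indexes a stochastic policy (AB) or a hyperpolicy (PB). In both cases we call $v$ a policy, and set $J_i(v)=\mathbb E_v[C_i]$ and $\mathbf J=(J_0,\dots,J_U)$. Let $v\oplus h$ be the Euclidean projection of $v+h$ onto $\mathcal V$. The symbols $\nabla J_i(v)$ and $\nabla^2J_i(v)$ denote the derivatives of $h\mapsto J_i(v\oplus h)$ at $h=0$.

**Mixtures.** A mixture $\nu=(t_j,v_j)_j$ draws the *atom* $v_j$ with probability $t_j$ at the start of an episode, so $\mathbf J(\nu)=\sum_jt_j\mathbf J(v_j)$. It is a multimodal hyperpolicy. Let $\mathcal M$ be the set of finite mixtures and $\mathcal M_m$ those with at most $m$ atoms. Thus $\mathcal M_1$ is the original class.

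**Constrained Optimization Problem.** We compete with the best mixture of any size:
$$J^*:=\inf\{J_0(\mu):\ \mu\in\mathcal M,\ J_i(\mu)\leqslant b_i\ \ \forall i\in[\![U]\!]\}.\tag{1}$$
Throughout, some mixture is feasible. The value $J^*$ is at most that of the best feasible single policy. For compact $\mathcal V$ and continuous $\mathbf J$, the minimax theorem on the convex hull of $\mathbf J(\mathcal V)$ shows that $J^*$ is the dual value:
$$J^*=\sup_{\lambda\geqslant0}\min_{v\in\mathcal V}\Big\{J_0(v)+\sum_{i=1}^U\lambda_i(J_i(v)-b_i)\Big\}.$$

**Landscape Gap.** For a probability vector $w\in\mathbb R^{U+1}$, let $\ell_w=\sum_{i=0}^Uw_iJ_i$. These are the Lagrangians, up to scale and an additive constant. For $k\geqslant1$ and $\epsilon\geqslant0$, define
$$\Gamma_k(\epsilon):=\sup\Big\{\ell_w(v)-\inf_{\mathcal V}\ell_w\ :\ \|\nabla\ell_w(v)\|\leqslant\epsilon,\ \ \mathrm{eig}_k(\nabla^2\ell_w(v))\geqslant-\epsilon\Big\},\tag{2}$$
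where the supremum is over $w$ and $v$, and $\sup\emptyset=0$. Write $\Gamma_k=\Gamma_k(0)$. This quantity is non-decreasing in $k$. The condition $\Gamma_1=0$ is the strict saddle property, and $\Gamma_k=0$ says that every suboptimal stationary point has index at least $k$.

## 3 Last-Iterate Global Convergence of C-SPG

We first describe the method (Section 3.1), then its assumptions (Section 3.2), and then its guarantees (Section 3.3).

### 3.1 Swept Lagrangian Approach

For $y\in\mathbb R^{U+1}$ and $s\in[0,1]$, let
$$S(y):=\epsilon\log\Big(\frac1U\sum_{i=1}^Ue^{(y_i-b_i)/\epsilon}\Big),\qquad \Phi_s(y):=(1-s)\,y_0+s\,S(y).\tag{3}$$
Here $S$ is a smoothed maximum violation. The gradient $w=\nabla\Phi_s(y)$ is a probability vector that gives total weight $s$ to the constraints. `C-SPG` (Constrained Swept Policy Gradient, Appendix A) decreases $\Phi_s(\mathbf J(\nu))$ over $\mathcal M_m$. It raises $s$ whenever progress stalls, and stops at the first nearly feasible iterate. Three observations explain the threshold.

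First, $\Phi_s$ is linear along every direction that shifts the $U$ constraint values equally. Its curvature can therefore hide negative curvature of the Lagrangian in at most $U-1$ directions.

Second, once the mixture weights are stationary, all atoms have the same Lagrangian value. If the mixture is suboptimal for $\ell_w$, then so is *every* atom, and each supplies $k$ directions of negative curvature. The weights supply $m-1$ further directions. When $mk+m-1>U-1$, some combination escapes the curvature of $\Phi_s$.

Third, the sweep handles the remaining trade-off between objective and violation. A weighted average of the two errors stays small throughout. Hence, as long as the violation is large, the objective error is small. The iterates move in short steps, so both are small when the violation first drops.

### 3.2 Assumptions

**Assumption 3.1** (Regularity)**.** *There is $L\geqslant1$ such that, for all $v$ and $i$, the map $h\mapsto J_i(v\oplus h)$ is well defined for $\|h\|\leqslant1/L$, twice differentiable at $0$, and satisfies*
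$$\Big|J_i(v\oplus h)-J_i(v)-\langle\nabla J_i(v),h\rangle-\tfrac12h^\top\nabla^2J_i(v)h\Big|\leqslant\tfrac L6\|h\|^3 .$$
*Moreover, $J_i,\nabla J_i,\nabla^2J_i$ are continuous, and $\|\nabla J_i\|,\|\nabla^2J_i\|\leqslant L$.*

This holds when the $J_i$ have bounded derivatives up to order three and $\mathcal V$ is $\mathbb R^d$, a smooth compact manifold without boundary, or a product of these.

**Assumption 3.2** (Bounded Estimator Variance)**.** *One trajectory of $v$ yields unbiased estimates of all $J_i(v)$, $\nabla J_i(v)$ and $\nabla^2J_i(v)$, each with variance at most $\sigma^2$, where $\sigma\geqslant1$. Matrices are measured in the Frobenius norm.*

The likelihood-ratio estimators are $C_i$, $C_i\nabla p/p$ and $C_i\nabla^2p/p$. Here $p$ is the density of the trajectory (AB) or of the drawn policy parameter (PB). Only the policy or hyperpolicy is needed to compute these ratios.

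**Remark 3.1** (Relation to gradient domination)**.** We make no assumption on the landscape. Suppose that the weak gradient domination of Montenegro et al. (2024, Assumption 3.2) holds for all multipliers, with exponent one and constants $\alpha_1,\beta_1$. Dividing it by $1+\|\lambda\|_1$ gives $\Gamma_k(\epsilon)\leqslant(\beta_1+\epsilon)/\alpha_1$ for *every* $k$. So that setting is the case $k=\infty$ of ours.

### 3.3 Convergence Analysis

**Theorem 3.1** (Last-Iterate Convergence)**.** *Let Assumptions 3.1 and 3.2 hold. Let $m\in[\![U]\!]$, $k=\lfloor U/m\rfloor$, $0<\epsilon\leqslant1/\log(eU)$, $\delta\in(0,1)$ and $\overline\Gamma\geqslant\Gamma_k(\epsilon)$. From any initial policy, with probability at least $1-\delta$, `C-SPG` stops within the budget of Table 1, and its last iterate $\nu\in\mathcal M_m$ satisfies*
$$J_0(\nu)\leqslant J^*+\Gamma_k(\epsilon)+6\epsilon\log(eU),\qquad J_i(\nu)\leqslant b_i+\overline\Gamma+6\epsilon\log(eU)\quad\forall i\in[\![U]\!].$$

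| | Error floor | Iterations | Trajectories |
|---|---|---|---|
| $m=1$ | $\Gamma_U(\epsilon)$ | $\mathcal O(L^2\epsilon^{-3})$ | $\widetilde{\mathcal O}(\sigma^2L^6\epsilon^{-7})$ |
| $m\geqslant2$ | $\Gamma_{\lfloor U/m\rfloor}(\epsilon)$ | $\mathcal O(mL^4\epsilon^{-5})$ | $\widetilde{\mathcal O}(\sigma^2m^3L^{10}\epsilon^{-13})$ |

Table 1: Complexity of `C-SPG`. The notation $\widetilde{\mathcal O}$ hides a factor logarithmic in $UL/(\epsilon\delta)$.

The theorem needs neither a saddle point nor Slater's condition. The state and action spaces and the dimension $d$ enter the bounds only through $L$, $\sigma$ and $\Gamma_k$. Each iteration costs $m$ eigendecompositions and one linear system.

The proof uses (2) only at the at most $\lceil1/\epsilon\rceil$ pairs $(w,v_j)$ where $s$ is raised. Thus $\Gamma_k(\epsilon)$ may be replaced by the worst suboptimality among those pairs. If the output is poor, the run has visited a poor low-index approximate stationary point of an *unconstrained* problem.

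Letting $\epsilon\to0$ gives a statement that does not involve any algorithm.

**Theorem 3.2** (Duality Gap)**.** *Let $\mathcal V$ be compact, let Assumption 3.1 hold, and let $m\in[\![U]\!]$ and $k=\lfloor U/m\rfloor$.*

1. *For every $\mu\in\mathcal M$ there is $\nu\in\mathcal M_m$ with $J_i(\nu)\leqslant J_i(\mu)+\Gamma_k$ for all $i=0,\dots,U$.*
2. *Suppose that some mixture satisfies all constraints with margin $\xi>0$, and that $\xi\geqslant\Gamma_k$. Then some exactly feasible $\nu\in\mathcal M_m$ has $J_0(\nu)\leqslant J^*+(1+1/\xi)\Gamma_k$.*

For $m=1$, part 2 bounds the duality gap of the parametric problem by $(1+1/\xi)\Gamma_U$. If $\Gamma_U=0$, part 1 shows that the set of cost vectors dominated by a single policy is convex, and the gap is zero. The class need not approximate all policies, as it must in Paternain et al. (2019).

## 4 The Threshold Is Exact

The condition $\lfloor U/m\rfloor\leqslant k$ is equivalent to $m(k+1)\geqslant U+1$. We now consider every remaining case.

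**Theorem 4.1** (Lower Bound)**.** *Let $m,k\geqslant1$, $U\geqslant m(k+1)$, $n=U+1$ and $\epsilon_0=n^{-9}/64$. Call $\nu$* accurate *if $J_0(\nu)\leqslant J^*+\epsilon_0$ and $J_i(\nu)\leqslant b_i+\epsilon_0$ for all $i\in[\![U]\!]$. For every $D\geqslant1$, there are one-step constrained MDPs that satisfy Slater's condition, Assumptions 3.1 and 3.2 with $L,\sigma\leqslant\mathrm{poly}(U,D)$, and*
$$\Gamma_k(\epsilon)\leqslant3n^5\epsilon\qquad\forall\epsilon\geqslant0,$$
*with the following properties.*

1. *In one of them, $\mathcal V$ is compact and no $\nu\in\mathcal M_m$ is accurate.*
2. *The others share a policy class and are indexed by a unit vector $u\in\mathbb R^D$. In each, a single feasible policy attains $J^*$ and the Lagrangian has a saddle point. Yet, for uniformly random $u$, any algorithm that plays $N$ episodes returns an accurate $\nu\in\mathcal M_m$ with probability at most $(N+2m)e^{-D/8}$.*

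Take $U=m(k+1)$ in part 2. Then $m$ atoms require exponentially many trajectories, while $m+1$ atoms require polynomially many by Theorem 3.1. The bound holds for all algorithms and for both kinds of exploration. It also shows that assuming a saddle point does not move the threshold.

Together, the theorems say that $\lceil(U+1)/(k+1)\rceil$ atoms are sufficient, and in the worst case necessary, when $\Gamma_k=0$. Under the strict saddle property, one constraint requires no mixing, and $U$ constraints require $\lceil(U+1)/2\rceil$ atoms. The distinction between one and several constraints is therefore intrinsic.

## 5 Examples

**Fixed-energy linear control.** Let $v$ be a unit-norm open-loop input sequence for a linear system with zero-mean initial state and noise. Quadratic costs take the form $J_i(v)=v^\top Q_iv$. Gradient domination fails at every non-minimal eigenvector, but $\Gamma_1(\epsilon)\leqslant5\epsilon/2$. For Hermitian forms on a complex sphere, $\Gamma_2(\epsilon)\leqslant5\epsilon/2$ (Appendix C.4). Theorem 3.2 thus recovers the absence of a duality gap under one real or two complex quadratic constraints.

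**Perturbations.** If values, gradients and Hessians change by at most $\iota$, the new landscape gap is at most $\Gamma_k(\epsilon+\iota)+2\iota$, by Weyl's inequality. The preceding guarantees therefore persist under small nonlinearities and exploration noise, where the quadratic structure is lost.

**Weakly coupled systems.** Let $\mathbf J$ be the average of the costs of $N$ subsystems. Each has its own compact parameter set and satisfies $\Gamma_{k_0}=0$. The Hessian is block diagonal, so a stationary point of index below $U$ has at most $\lfloor(U-1)/k_0\rfloor$ suboptimal blocks. Hence $\Gamma_U\leqslant\lfloor(U-1)/k_0\rfloor/N$.

**Why the sweep is needed.** On the unit circle, take $J_0=(1+v_1)/2$, $J_1=(1-0.6v_1-0.8v_2)/2$ and $b_1=1/2$. Then $\Gamma_1=0$, and the optimal value is $0.1$. However, $(0.8,-0.6)$ is a strict local solution with value $0.9$. For small $\omega$, the function $J_0+((J_1-b_1)^+)^2/(2\omega)$, which `C-PG` minimizes, has a local minimizer near that point.

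## 6 Conclusions

Trainability without constraints transfers to $U$ constraints and $m$ atoms exactly when bad stationary points have index at least $\lfloor U/m\rfloor$. At or above this threshold, the duality gap and the error of a polynomial algorithm are controlled by the unconstrained landscapes. Below it, neither is.

The rates in Table 1 are not optimized, and they are slower than those known under gradient domination. The algorithm needs an upper bound $\overline\Gamma$, and the guarantee is informative only when the landscape gap is small, which saturating parametrizations such as the softmax can prevent. Parameter sets with boundary, and risk measures that are nonlinear in the cost distribution, remain open.

# Appendix

## A Pseudo-code

The parameters are
$$r=\frac{\epsilon}{16L},\qquad\kappa=\frac{\epsilon r^2}{16},\qquad(\underline t,\eta)=\begin{cases}\big(1,\ r^2/24\big)&m=1,\\[2pt]\big(r^2/(32m),\ \kappa\sqrt{\underline t}/48\big)&m\geqslant2,\end{cases}\qquad\Delta=\frac{\kappa\underline t}{24}.$$

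**Algorithm 1: `C-SPG`.** Start with $s=0$ and $m$ copies of any policy, each of weight $1/m$. Repeat the following.

1. At every atom, estimate all values, gradients and Hessians to accuracy $\eta$. Mark the estimates with hats, and set $\hat y=\sum_jt_j\widehat{\mathbf J}(v_j)$.
2. If $s=1$, or if $s>0$ and $S(\hat y)\leqslant\overline\Gamma+\epsilon(5+\log U)$, return the current mixture.
3. Set $w=\nabla\Phi_s(\hat y)$. Let $a_j,g_j,H_j$ be the resulting estimates of $\ell_w(v_j),\nabla\ell_w(v_j),\nabla^2\ell_w(v_j)$, and let $\bar a=\sum_jt_ja_j$.
4. Apply the first rule whose condition holds.
   - **Reweight.** Some $a_j<\bar a-\epsilon$. Multiply all weights by $1-r^2$ and add $r^2$ to $t_j$.
   - **Raise.** Some $j$ has $\|g_j\|\leqslant\epsilon/2$ and $\mathrm{eig}_k(H_j)\geqslant-\epsilon/2$. Set $s\leftarrow\min\{1,s+\epsilon\}$.
   - **Gradient.** Some $j$ has $t_j\geqslant\underline t$ and $\|g_j\|>\epsilon/2$. Set $v_j\leftarrow v_j\oplus(-r^2g_j/\|g_j\|)$.
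   - **Split.** Some $t_l<\underline t$. Delete atom $l$ and renormalize the weights. Let $j$ be a heaviest atom and $u$ a unit eigenvector for the smallest eigenvalue of $H_j$. Replace $v_j$ by the two atoms $v_j\oplus(\pm ru)$, each with half its weight.
   - **Balance.** Otherwise, let $E_j$ be spanned by eigenvectors for the $k$ smallest eigenvalues of $H_j$. Find $u_j\in E_j$ and reals $\zeta_j$ with $\sum_j\zeta_j=0$ such that $\hat z:=\sum_j\big(\zeta_j\widehat{\mathbf J}(v_j)+\widehat\nabla\mathbf J(v_j)u_j\big)$ satisfies
   $$\hat z_1=\dots=\hat z_U,\qquad\sum_j\frac{\|u_j\|^2/r^2+\zeta_j^2}{t_j}=\frac{\underline t}4,\qquad\langle w,\hat z\rangle\leqslant\kappa\sum_j\zeta_j\log t_j.\tag{4}$$
   Set $t_j'=t_j+\zeta_j$, and replace each $(t_j,v_j)$ by $(t_j',\,v_j\oplus(u_j/t_j'))$.

## B Related Works

**Last-Iterate Guarantees in CRL.** The closest work is Montenegro et al. (2024). From it we take the exploration-agnostic formulation and the idea of placing a condition on all Lagrangians at once. That work, Mondal and Aggarwal (2024), Lu et al. (2026) and Fatkhullin et al. (2025) obtain better rates under their respective structural conditions. To our knowledge, no earlier result bounds the constrained error of a general smooth class by its low-index stationary points. Fatkhullin et al. also prove NP-hardness when the objective and the constraint are hidden convex only separately. In Theorem 4.1, every Lagrangian is tractable, and the lower bound is statistical.

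**Duality without Convexity.** Paternain et al. (2019) bound the parametric duality gap by an approximation error. Exactness for few quadratic constraints goes back to Brickman (1961) and Au-Yeung and Poon (1979). The crossing argument behind our sweep is related to minimax theorems in which one variable ranges over an interval and sublevel sets are connected (Ricceri, 1993).

**Number of Atoms.** The bound $U+1$ is classical for constrained MDPs (Feinberg and Shwartz, 1996). Bárány and Karasev (2012) reduce Carathéodory's number additively for sets with convex projections. Dobbins (2015) proves a multiplicative reduction for skeleta of polytopes, which resembles our count. Both are existence results under geometric hypotheses. For quadratic costs, $\mathcal O(\sqrt U)$ atoms suffice (Pataki, 1998). Theorem 4.1 shows that this improvement does not follow from the index condition.

**Techniques.** Comparing negative curvature with the number of constraints is central to low-rank semidefinite programming (Burer and Monteiro, 2005). Steps along negative curvature that keep constraints fixed to first order appear in Montanari and Subag (2023). Splitting an atom along an eigenvector follows Liu et al. (2019), and the smoothing in (3) is standard (Nesterov, 2005).

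## C Proofs

### C.1 Proof of Theorem 3.1

We repeatedly use $Lr=\epsilon/16$ and $\eta\leqslant r^2\leqslant Lr^2\leqslant\epsilon/(256L)$. Until Part V, we assume that all estimates are accurate to $\eta$. Let $y=\mathbf J(\nu)$ for the current mixture, so $\|y-\hat y\|_\infty\leqslant\eta$. Define the seminorm
$$|z|_*:=\min_{c\in\mathbb R}\max_{i\in[\![U]\!]}|z_i-c|\leqslant\|z\|_\infty .$$

**Lemma C.1** (Curvature of $\Phi_s$)**.** *If $|z|_*\leqslant2Lr^2$, then*
$$\Phi_s(y+z)-\Phi_s(y)\leqslant\langle w,z\rangle+\frac{\epsilon|z|_*}{80L}.$$

*Proof.* The Hessian of $S$ is $1/\epsilon$ times the covariance form of a probability vector on $[\![U]\!]$. Hence $x^\top\nabla^2\Phi_s\,z\leqslant|x|_*|z|_*/\epsilon$ everywhere. For $\theta\in[0,1]$, this gives
$$\langle\nabla\Phi_s(y+\theta z)-\nabla\Phi_s(\hat y),z\rangle\leqslant\frac{(\eta+|z|_*)|z|_*}\epsilon\leqslant\frac{3Lr^2}\epsilon|z|_*\leqslant\frac{\epsilon|z|_*}{80L}.$$
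Integrate over $\theta$. □

**Lemma C.2** (Remainders)**.** *Let $R_j(h):=\mathbf J(v_j\oplus h)-\mathbf J(v_j)-\nabla\mathbf J(v_j)h$ and $\|h\|\leqslant r$. Then $\|R_j(h)\|_\infty\leqslant L\|h\|^2$. If $h^\top H_jh\leqslant-\epsilon\|h\|^2/2$, then $\langle w,R_j(h)\rangle\leqslant-\epsilon\|h\|^2/5$.*

*Proof.* The first claim follows from Assumption 3.1. For the second,
$$\langle w,R_j(h)\rangle\leqslant\Big(-\frac\epsilon4+\frac\eta2+\frac{Lr}6\Big)\|h\|^2\leqslant\Big(-\frac14+\frac1{512}+\frac1{96}\Big)\epsilon\|h\|^2.\qquad\square$$

Let $\mathrm{Ent}(t)=-\sum_jt_j\log t_j$, and define
$$\Psi:=(1-s)(y_0-J^*)+sS(y),\qquad\mathcal P:=\Psi+\kappa\,\mathrm{Ent}(t).$$
We have $|\Psi|\leqslant1$ and $0\leqslant\kappa\,\mathrm{Ent}(t)\leqslant\epsilon\log U\leqslant1$. Let $z$ denote the change in $y$ during one iteration.

**Part I: every rule other than Raise decreases $\mathcal P$ by at least $\Delta$ and has $\|z\|_\infty\leqslant\epsilon$.** In the first three cases below, $\|z\|_\infty\leqslant2Lr^2\leqslant\epsilon$, so Lemma C.1 applies.

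*Reweight.* Here $z=r^2(\mathbf J(v_j)-y)$, so $\|z\|_\infty\leqslant r^2$ and $\langle w,z\rangle\leqslant r^2(-\epsilon+2\eta)$. The entropy grows by at most $\log2$. The change in $\mathcal P$ is at most
$$\epsilon r^2\big(-1+\tfrac1{128}+\tfrac1{80}+\tfrac1{16}\big)\leqslant-\Delta .$$

*Gradient.* Here $z=t_j(\nabla\mathbf J(v_j)h+R_j(h))$ with $h=-r^2g_j/\|g_j\|$. So $\|z\|_\infty\leqslant2Lt_jr^2$ and $\langle w,z\rangle\leqslant t_jr^2(-\epsilon/2+\eta+Lr^2)$. The change in $\mathcal P$ is at most
$$t_j\epsilon r^2\big(-\tfrac12+\tfrac1{128}+\tfrac1{40}\big)\leqslant-\Delta .$$

*Split.* This rule requires $m\geqslant2$. A heaviest atom has $t_j\geqslant1/m>\underline t$, so $j\neq l$. Since Gradient and Raise did not apply, $u^\top H_ju<-\epsilon/2$. Let $\tilde t$ be the renormalized weights and $\rho=\tilde t_jr^2$. Then $\rho\geqslant32\underline t$, so $x:=t_l/(1-t_l)\leqslant\rho/16$. The linear terms of the two new atoms cancel, and
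$$z=x\,(y-\mathbf J(v_l))+\tfrac12\tilde t_j\big(R_j(ru)+R_j(-ru)\big),\qquad\|z\|_\infty\leqslant2L\rho .$$
Since Reweight did not apply, $\langle w,y-\mathbf J(v_l)\rangle\leqslant\epsilon+2\eta$. By Lemma C.2, $\langle w,z\rangle\leqslant\epsilon\rho(\frac1{15}-\frac15)$.

Deletion does not increase the entropy. Indeed, $\log(1/t_l)\geqslant\log m\geqslant\mathrm{Ent}(\tilde t)$, so
$$\mathrm{Ent}(t)\geqslant t_l\log(1/t_l)+(1-t_l)\mathrm{Ent}(\tilde t)\geqslant\mathrm{Ent}(\tilde t).$$
Splitting adds $\tilde t_j\log2$ to the entropy. The change in $\mathcal P$ is at most
$$\epsilon\rho\big(\tfrac1{15}-\tfrac15+\tfrac1{40}+\tfrac1{16}\big)\leqslant-\epsilon\rho/32\leqslant-\Delta .$$

*Balance.* All weights are at least $\underline t$. Since Gradient and Raise did not apply, $\mathrm{eig}_k(H_j)<-\epsilon/2$ for every $j$. The unknowns $(u_j,\zeta_j)_j$ range over a space of dimension
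$$mk+m-1\geqslant U,$$
and the first condition in (4) consists of $U-1$ homogeneous linear equations. A nonzero solution therefore exists. Rescaling it gives the second condition, and choosing its sign gives the third.

The normalization implies $|\zeta_j|\leqslant t_j/2$ and $\|u_j\|\leqslant rt_j/2$. So $t_j'\in[t_j/2,3t_j/2]$, and $h_j:=u_j/t_j'$ has norm at most $r$. By Cauchy–Schwarz, $\sum_j|\zeta_j|\leqslant\sqrt{\underline t}/2$ and $\sum_j\|u_j\|\leqslant r\sqrt{\underline t}/2$. Now
$$z=\sum_j\big(\zeta_j\mathbf J(v_j)+\nabla\mathbf J(v_j)u_j\big)+q=\hat z+e+q,\qquad q:=\sum_jt_j'R_j(h_j),$$
where $e$ collects the estimation errors.

If $m=1$, then $\zeta_1=0$ and $\|e\|_\infty\leqslant\eta r/2\leqslant\Delta/2$. If $m\geqslant2$, then $\|e\|_\infty\leqslant\eta\sqrt{\underline t}=\Delta/2$. Put $\rho=\sum_jt_j'\|h_j\|^2\leqslant r^2$. Lemma C.2 gives $\|q\|_\infty\leqslant L\rho$ and $\langle w,q\rangle\leqslant-\epsilon\rho/5$. In both cases $\sum_j|\zeta_j|\leqslant r$, so $\|z\|_\infty\leqslant r+Lr+Lr^2\leqslant\epsilon$.

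Since $|\hat z|_*=0$, we have $|z|_*\leqslant\Delta/2+L\rho\leqslant2Lr^2$. Lemma C.1 and $t_j'\leqslant3t_j/2$ yield
$$\Phi_s(y+z)-\Phi_s(y)\leqslant\langle w,\hat z\rangle+\Delta-\frac{3\epsilon\rho}{16}\leqslant\langle w,\hat z\rangle+\Delta-2\kappa\sum_j\frac{\|u_j\|^2}{r^2t_j}.$$
The second derivative of $-x\log x$ is at most $-2/(3t_j)$ between $t_j$ and $t_j'$. Therefore
$$\mathrm{Ent}(t')-\mathrm{Ent}(t)\leqslant-\sum_j\zeta_j\log t_j-\sum_j\frac{\zeta_j^2}{3t_j}.$$
Combining the last two displays with (4), the change in $\mathcal P$ is at most $\Delta-\frac\kappa3\cdot\frac{\underline t}4=-\Delta$.

**Part II: the potential at a Raise.** Let $\widehat\Gamma$ be the largest value of $\ell_w(v_j)-\inf\ell_w$ over the pairs that trigger Raise during the run. Each such pair satisfies the conditions in (2), because $\eta\leqslant\epsilon/2$. Hence $\widehat\Gamma\leqslant\Gamma_k(\epsilon)\leqslant\overline\Gamma$.

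Write $w=(1-s,sp)$, where $p$ is the softmax vector at $\hat y$. Then
$$S(\hat y)=\sum_{i=1}^Up_i(\hat y_i-b_i)-\epsilon\,\mathrm{KL}(p\,\|\,\mathrm{uniform}),$$
so $\Phi_s(\hat y)\leqslant\bar a-s\langle p,b\rangle$. Since Reweight did not apply,
$$\bar a\leqslant a_j+\epsilon\leqslant\inf\ell_w+\widehat\Gamma+\epsilon+\eta .$$
Averaging $\ell_w$ over feasible mixtures gives $\inf\ell_w\leqslant(1-s)J^*+s\langle p,b\rangle$. Also, $\Phi_s$ is $1$-Lipschitz in the maximum norm. Thus, just before every Raise,
$$\Psi\leqslant\widehat\Gamma+\epsilon+2\eta\leqslant\widehat\Gamma+2\epsilon.\tag{5}$$
Since $|\partial\Psi/\partial s|\leqslant2$, a Raise adds at most $2\epsilon$. Between two Raises, $\mathcal P$ decreases. So every iterate with $s>0$ satisfies
$$\Psi\leqslant B:=\widehat\Gamma+\epsilon(4+\log U).\tag{6}$$

**Part III: number of iterations.** There are at most $\lceil1/\epsilon\rceil$ Raises, and together they add at most $2$ to $\mathcal P$. Since $\mathcal P\in[-1,2]$, Part I allows at most $5/\Delta$ other steps. The algorithm stops within $K:=\lfloor6/\Delta\rfloor$ iterations.

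**Part IV: the last iterate.** At termination, either the test on $S(\hat y)$ is passed, or $s=1$ and $S(y)=\Psi\leqslant B$. In both cases $S(y)\leqslant\overline\Gamma+\epsilon(6+\log U)$. The constraint bound follows from $\max_i(y_i-b_i)\leqslant S(y)+\epsilon\log U$.

Consider an iterate with $s>0$ at which the algorithm does not stop. It has $s<1$ and
$$S(y)>\overline\Gamma+\epsilon(5+\log U)-\eta\geqslant B .$$
By (6), it must satisfy $y_0-J^*\leqslant B$. If the last iterate follows such an iterate, Part I gives $y_0-J^*\leqslant B+\epsilon$. Otherwise, it is the mixture at which the first Raise occurred, and (5) with $s=0$ gives $y_0-J^*\leqslant\widehat\Gamma+2\epsilon$. This proves the objective bound.

**Part V: sample complexity.** We use the median-of-means device (Hsu and Sabato, 2016). By Chebyshev's inequality, an average of $\lceil36\sigma^2/\eta^2\rceil$ samples is within $\eta/3$ of its mean with probability at least $3/4$. Take $\lceil8\log(1/\delta')\rceil$ such averages. By Hoeffding's inequality, with probability at least $1-\delta'$, more than half of them are that close. In this event, some average is within $2\eta/3$ of more than half of the averages, and any such average is accurate to $\eta$.

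Take $\delta'=\delta/(3m(U+1)K)$, use fresh samples at each iteration, and apply a union bound. The total number of trajectories is $\mathcal O(Km\sigma^2\eta^{-2}\log(1/\delta'))$. Substituting $\Delta$ and $\eta$ gives Table 1. □

### C.2 Proof of Theorem 3.2

For part 1, set $b_i=J_i(\mu)$, so that $J^*\leqslant J_0(\mu)$. Run the algorithm with exact values and derivatives and with $\overline\Gamma=\Gamma_k(\epsilon)$. Parts I–IV give $\nu_\epsilon\in\mathcal M_m$ with
$$J_i(\nu_\epsilon)\leqslant J_i(\mu)+\Gamma_k(\epsilon)+6\epsilon\log(eU)\qquad\text{for }i=0,\dots,U.$$
The pairs $(w,v)$ range over a compact set, on which all quantities in (2) are continuous. Hence $\Gamma_k(\epsilon)\to\Gamma_k$ as $\epsilon\to0$. A limit point of the weights and atoms of $\nu_\epsilon$ proves the claim.

For part 2, the infimum in (1) is attained by some $\mu^*$, because the convex hull of $\mathbf J(\mathcal V)$ is compact. Let $\tilde\mu$ have margin $\xi$, and put $\mu=(1-\Gamma_k/\xi)\mu^*+(\Gamma_k/\xi)\tilde\mu$. Then $J_i(\mu)\leqslant b_i-\Gamma_k$ for $i\in[\![U]\!]$, and $J_0(\mu)\leqslant J^*+\Gamma_k/\xi$. Apply part 1 to $\mu$. □

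### C.3 Proof of Theorem 4.1

Note that $n\geqslant m(k+1)+1$, so $n\geqslant3$ and $m\leqslant n/2$. Set $\gamma=1/(2n^2)$ and $\varrho=m/n+\gamma$. Then $\varrho\leqslant1/(k+1)-\gamma$.

A policy is a pair $(x,z)$. Here $x=(x_0,\dots,x_U)$ is a unit vector with blocks $x_i\in\mathbb R^{k+1}$, and $z\in\mathbb R^D$. Given a smooth function $\theta:\mathbb R^D\to[0,1]$, define
$$p_i=\|x_i\|^2,\qquad A(p)=(\varrho-\|p\|^2)^+,\qquad G_i(x,z)=p_i+\theta(z)A(p)^3 .$$
Thus $p$ is a probability vector, and spreading it out is penalized wherever $\theta>0$.

**Lemma C.3** (Benign Lagrangians)**.** *For every $\theta$, the costs $G_i$ have $\Gamma_k(\epsilon)\leqslant3n^5\epsilon$.*

*Proof.* Let $w$ and $(x,z)$ satisfy the conditions in (2), and write $\theta=\theta(z)$. Then $\ell_w=f(p):=\langle w,p\rangle+\theta A(p)^3$, and $\inf\ell_w=\min_iw_i$. With $a=6\theta A^2$, we have
$$c:=\nabla f=w-ap,\qquad\nabla^2f=-aI+24\theta A\,pp^\top .$$
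Let $\bar c=\langle c,p\rangle$. Keep $z$ fixed, move $x$ along $h\perp x$, and put $\pi_i=2\langle x_i,h_i\rangle$. Then $p_i$ becomes $p_i+\pi_i+\|h_i\|^2-p_i\|h\|^2+\mathcal O(\|h\|^3)$. So the gradient has blocks $2(c_i-\bar c)x_i$, and the Hessian form is
$$Q(h)=2\sum_i(c_i-\bar c)\|h_i\|^2-a\|\pi\|^2+24\theta A\langle p,\pi\rangle^2 .$$
The conditions in (2) have two consequences. First, $2|c_i-\bar c|\sqrt{p_i}\leqslant\epsilon$. Second, every subspace of dimension at least $k$ contains some $h\neq0$ with $Q(h)\geqslant-\epsilon\|h\|^2$.

Let $i$ minimize $c_i$. Consider directions supported on block $i$ and orthogonal to $x_i$. They form a space of dimension at least $k$, on which $\pi=0$. Hence $\bar c-\min_ic_i\leqslant\epsilon/2$.

Next suppose that $a>0$, so $\|p\|^2<1/(k+1)-\gamma$. The $k+1$ largest entries of $p$ have a total mass $M$ with $M^2\leqslant(k+1)\|p\|^2\leqslant1-2\gamma$, so $M\leqslant1-\gamma$. Hence each of the $k+2$ largest entries is at least $\gamma/n=1/(2n^3)$.

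The vectors $\pi$ supported on those entries with $\sum_i\pi_i=\langle p,\pi\rangle=0$ form a space of dimension at least $k$. Each is realized by $h_i=\pi_ix_i/(2p_i)$ on the support, with $h\perp x$ and $\|h\|^2\leqslant n^3\|\pi\|^2/2$. On this space,
$$Q(h)\leqslant\big(\epsilon\sqrt{2n^3}-2a/n^3\big)\|h\|^2 .$$
Therefore $a\leqslant\frac{n^3}2(1+\sqrt{2n^3})\epsilon\leqslant n^5\epsilon$, and this bound is trivial if $a=0$.

Finally, $w_i\geqslant c_i$, $\langle w,p\rangle\leqslant\bar c+a$ and $\theta A^3\leqslant a$. So $\ell_w-\inf\ell_w\leqslant\epsilon/2+2a\leqslant3n^5\epsilon$. □

**Lemma C.4** (Too Few Atoms)**.** *If $\nu\in\mathcal M_m$ and $\theta\geqslant1/2$ at all its atoms, then $\max_iG_i(\nu)>1/n+4\epsilon_0$.*

*Proof.* Suppose not. Let $p^j$ be the probability vector of atom $j$, and let $\bar p=\sum_jt_jp^j$. Averaging $G_i(\nu)\leqslant1/n+4\epsilon_0$ over $i$ gives $\sum_jt_jA(p^j)^3\leqslant8\epsilon_0$. By Jensen's inequality, $\sum_jt_jA(p^j)\leqslant n^{-3}/2$. Also, $\|\bar p\|^2\leqslant\max_i\bar p_i\leqslant1/n+4\epsilon_0$. But all entries are nonnegative, so
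$$\|\bar p\|^2\geqslant\sum_jt_j^2\|p^j\|^2\geqslant\varrho\sum_jt_j^2-\sum_jt_jA(p^j)\geqslant\frac\varrho m-\frac1{2n^3}\geqslant\frac1n+\frac1{2n^3}.$$
This contradicts $4\epsilon_0=n^{-9}/16$. □

**Part I: the constrained MDPs.** There is one state and one step. Policy $(x,z)$ draws an action $(X,I,Y)$ with independent components:

- $X-z$ has density proportional to $\prod_{l=1}^D(1-\chi_l^2)^4$ for $\chi\in[-1,1]^D$;
- $I\in\{0,\dots,U\}$ has $\mathbb P(I=i)=(p_i+1/n)/2$;
- $Y\in\{\pm1\}$ has mean $A(p)^3\leqslant1/8$.

This law can also be read as a hyperpolicy over constant policies, so the construction covers AB and PB exploration. Given a set $\mathcal K\subseteq\mathbb R^D$, define the costs and budgets
$$C_i=\tfrac14\big(1+2\cdot\mathbf 1\{I=i\}+Y\,\mathbf 1\{X\notin\mathcal K\}\big)\in[0,1],\qquad b_i=\tfrac14(1+2/n).$$
Then $J_i=(1+1/n+G_i)/4$ with $\theta(z)=\mathbb P(X\notin\mathcal K)$. The bound of Lemma C.3 is linear in $\epsilon$, so it is unchanged by this rescaling.

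The density of $X$ is three times continuously differentiable with compact support. The ratios of its first and second derivatives to itself are square integrable under it. The probabilities of $I$ and $Y$ are at least $1/(2n)$, and $A^3$ has a Lipschitz Hessian. Hence both assumptions hold with $L,\sigma\leqslant\mathrm{poly}(U,D)$.

Every mixture has $\sum_iG_i\geqslant1$, so feasibility implies $G_0\geqslant1/n$. The uniform mixture over the $n$ vertices of the simplex has all $G_i=1/n$. Thus $J^*=(1+2/n)/4$, and $\nu$ is accurate exactly when $\max_iG_i(\nu)\leqslant1/n+4\epsilon_0$. The policy with $p_0=1$ is strictly feasible.

**Part II: non-existence.** Take $\mathcal K=\emptyset$ and drop $z$ and $X$. Then $\mathcal V$ is a sphere and $\theta\equiv1$. Lemma C.4 proves part 1.

**Part III: exponential sample complexity.** Take $\mathcal K_u=\{X:\langle X,u\rangle>\|X\|/2\}$. At $z=4\sqrt D\,u$, every possible action has $\langle X,u\rangle\geqslant3\sqrt D$ and $\|X\|\leqslant5\sqrt D$, so $\theta(z)=0$. With this $z$ and uniform $p$, a single policy has all $G_i=1/n$. Together with the multipliers $\lambda=(1,\dots,1)$, it forms a saddle point.

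For a fixed $X$ and uniform $u$, we have $\mathbb P(X\in\mathcal K_u)\leqslant e^{-D/8}$. This follows from the spherical cap bound $\mathbb P(u_1\geqslant\alpha)\leqslant e^{-D\alpha^2/2}$ for $0\leqslant\alpha<1$ (Ball, 1997, Lemma 2.2).

Couple the run of the algorithm on $\mathcal K_u$ with its run on $\mathcal K=\emptyset$, which is independent of $u$. The two runs coincide unless one of the $N$ actions of the latter lies in $\mathcal K_u$. This has probability at most $Ne^{-D/8}$.

For each output atom $z_j$ of the run on $\emptyset$, we have $\mathbb E_u[1-\theta(z_j)]\leqslant e^{-D/8}$. By Markov's inequality, some atom has $\theta(z_j)<1/2$ with probability at most $2me^{-D/8}$. Outside these two events, the output is not accurate, by Lemma C.4. □

### C.4 Quadratic Costs on a Sphere

Let $\ell_w(v)=v^\top Qv$ with $\|v\|=1$, and put $M=Q-\ell_w(v)I$ and $g=Mv$. Then
$$\ell_w(v\oplus h)-\ell_w(v)=\frac{2\langle g,h\rangle+h^\top Mh}{\|v+h\|^2}.$$
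So the gradient is $2g$, and the Hessian form is $2h^\top Mh-8\langle g,h\rangle\langle v,h\rangle$. Suppose that $\|2g\|\leqslant\epsilon$. On unit vectors of the lowest eigenspace of $Q$, this form is at most $-2(\ell_w(v)-\min\ell_w)+4\epsilon$. That eigenspace has real dimension at least one, and at least two for a Hermitian form. The eigenvalue condition in (2), with $k=1$ or $k=2$ respectively, then gives $\ell_w(v)-\min\ell_w\leqslant5\epsilon/2$. □
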